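# Nonlinear coded convolution: exact recovery thresholds and deadline exponents under unrestricted decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two vectors of lengths $ms$ and $ns$ are to be convolved by parallel processors that may straggle, each convolving two coded vectors of length $s$. The best known strategy waits for $m+n-1$ processors. This is optimal for linear codes, but for general codes the optimum was known only within a factor of two. We determine it exactly, with no restriction on the decoder, over the reals (for encoders continuous on some open set) and over all sufficiently large finite fields. For $m=n\ge2$ and $s>m/2$, it is $m+1$ rather than $2m-1$. The gain has a price. Our decoder performs a full-length convolution, and every exact straight-line decoder using $K\le m+n-2$ outputs needs at least $(m+n-K)s-1$ nonlinear operations. For the same class of real encoders, we also find the best exponent of the probability of missing a large deadline, assuming independent shifted Weibull times and one task per processor, charged at its FFT cost.

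## I. Introduction

Convolution is a basic step in filtering, polynomial multiplication and the analysis of linear systems. When a long convolution is spread over many processors, a few slow ones, called stragglers, can make it miss its deadline. Dutta, Cadambe and Grover [1] showed that coding helps. They judged a strategy by the number of processors it must wait for in the worst case, now called the *recovery threshold*, and by the exponent of its probability of missing a large deadline.

This paper finds the optimum of both quantities when the fusion node may decode in any way it likes. We make three contributions.

1. We determine the optimal recovery threshold over the reals, under a mild continuity assumption, and over large finite fields (Theorems 1 and 2). For inputs of lengths $ms$ and $ns$ and pieces of length $s$, it is strictly below the linear optimum $m+n-1$ whenever $m,n\ge3$ and $s\ge2$.
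2. We quantify the price. Our real encoder meets the complexity bound of [1], but our reconstruction is not negligible (Theorem 3). No exact straight-line decoder can go below $m+n-1$ without substantial nonlinear work (Theorem 4).
3. For real strategies under the same continuity assumption, we determine the optimal failure exponent in the Weibull and FFT cost model of [1], even with unequal tasks (Theorem 5).

The strategy of [1] applies an MDS code to one input, as in coded matrix-vector multiplication [2], and has threshold $P-P/n+m$ on $P$ processors. Its exponent exceeds the uncoded one by a factor $\Omega(\sqrt P)$ for inputs of comparable lengths. Yu, Maddah-Ali and Avestimehr reduced the threshold to $m+n-1$ with polynomial codes. Over large finite fields, they proved that the optimum $K^*$ among all strategies satisfies
$$\tfrac12(m+n-1)<K^*\le m+n-1$$
[3, Theorems 4 and 5]. They later showed that $m+n-1$ is optimal for linear encoders [4, Theorem 4]. Other work has treated failure exponents for layered tasks [5] and numerical stability [6]. To our knowledge, the factor of two has remained open. Theorem 2 closes it in the model of [3].

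Several ingredients come from earlier work. Huang, Eldar and Sidiropoulos [7] add an impulse to a signal to make it minimum or maximum phase. The classical fact that such a pair can be recovered from its convolution is noted, for example, in [8]. Turning field products into sums by discrete logarithms has been used in secure computation [9]. The circular strategy of Section V is a residue code of the kind studied in [10], [11]; we claim only its optimality.

## II. Assumptions and Problem Formulation

We identify vectors with polynomials in $z$, so that convolution is multiplication. The symbol $\|\cdot\|$ denotes the sum of the absolute values of the coefficients. It satisfies $\|uv\|\le\|u\|\|v\|$.

### Problem Formulation

The inputs are $a\in\mathbb F^{N_1}$ and $x\in\mathbb F^{N_2}$, and $a*x$ has length $N=N_1+N_2-1$. A *strategy* consists of encoders
$$f_i:\mathbb F^{N_1}\to\mathbb F^{s_1},\qquad g_i:\mathbb F^{N_2}\to\mathbb F^{s_2},\qquad i=1,\dots,P.$$
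Processor $i$ returns $y_i=f_i(a)*g_i(x)$. The fusion node sees only these outputs.

A set $S$ of processors *decodes* if $a*x$ is a function of $(y_i)_{i\in S}$ over all inputs. The recovery threshold is the least $K$ such that every set of $K$ processors decodes.

By the *block setting* we mean the setting of [1], [3], [4]:
$$s_1=s_2=s,\qquad N_1=ms,\qquad N_2=ns.$$
By symmetry, we take $m\ge n$.

**Assumption:** Over $\mathbb R$, we consider *admissible* strategies. These have all $f_i$ continuous on a common nonempty open set, and likewise all $g_i$. The assumption excludes devices such as interleaving the digits of many reals into one. Over finite fields the encoders are arbitrary.

## III. The Linear Strategies

In the block setting, write $a=\sum_l a_lz^{ls}$ and $x=\sum_l x_lz^{ls}$, with blocks of length $s$. The polynomial code [3] gives processor $i$ the vectors $\sum_l a_l\beta_i^l$ and $\sum_l x_l\beta_i^l$, for distinct scalars $\beta_i$. The outputs are values of a vector polynomial of degree at most $m+n-2$. Any $m+n-1$ of them determine its coefficients, and hence $a*x$.

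We recall the argument of [4] that linear encoders cannot do better with pieces of length $s$. Any $\lceil N_1/s\rceil-1$ of the maps $f_i$ have a common kernel vector $a\ne0$. Any $\lceil N_2/s\rceil-1$ of the maps $g_i$ have a common kernel vector $x\neq0$. All these processors return zero, as they do on zero inputs, although $a*x\ne0$. With zero padding for achievability, the linear optimum is therefore
$$K_{\rm lin}=\lceil N_1/s\rceil+\lceil N_2/s\rceil-1. \tag{1}$$

The obstruction is that a zero operand erases the other operand. We remove it by making every output reveal both of its factors.

## IV. The Factorable Convolution Strategy

### A. An $(N_1,N_2,P,s_1,s_2)$ Factorable Code

For real vectors $u$ and $v$, possibly empty, put
$$U_u(z)=1+\sum_{j\ge1}u_jz^{-j},\qquad V_v(z)=1+\sum_{j\ge1}v_jz^{j}.$$

**Lemma 1.** *Let $u,v$ have known lengths, with $\|u\|,\|v\|\le1/8$, and let $\lambda\ne0$. Then $W=\lambda U_uV_v$ determines $\lambda$, $u$ and $v$.*

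*Proof.* Let $d$ be the length of $u$. The monic polynomial $z^dU_u$ has no root with $|z|\ge1$, and $V_v$ has none with $|z|\le1$. So the roots of $z^dW$ inside the unit disc, with multiplicities, determine $U_u$. The quotient $W/U_u=\lambda V_v$ has constant term $\lambda$. ∎

Define
$$K_0=\max\left\{\left\lceil\frac{N_1}{s_1}\right\rceil,\ \left\lceil\frac{N_2}{s_2}\right\rceil,\ \left\lceil\frac{N_1+N_2-1}{s_1+s_2-1}\right\rceil\right\}.$$
Suppose that $P\ge K_0$, and write $K=K_0$.

Through Lemma 1, one processor can convey $s_1-1$ numbers about $a$ and $s_2-1$ about $x$. Up to scale, the inputs have $N_1-1$ and $N_2-1$ degrees of freedom. After $K$ processors, the numbers left over are
$$k_j=\max\{0,\ N_j-1-K(s_j-1)\},\qquad j=1,2.$$
They satisfy
$$k_1+k_2\le K-1. \tag{2}$$
Indeed, $N_j\le Ks_j$ gives $k_j\le K-1$. If both are positive, their sum is $N-1-K(s_1+s_2-2)\le K-1$. We send these leftovers through the scalar gains of the outputs, using Lemma 1 a second time.

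**Normalization:** If $a=0$, set every $f_i(a)=0$. Otherwise let $j\in\{1,\dots,N_1\}$ be the first position of an entry of largest modulus, and call that entry $\lambda_a$. Delete position $j$ from $a/\lambda_a$, add $3j$ to the first remaining entry, and divide by $96N_1$. This gives a vector $p\in\mathbb R^{N_1-1}$ with $\|p\|\le1/24$. For $N_1=1$ it is empty.

The vector $p$ determines $a/\lambda_a$, because the intervals $[3j-1,3j+1]$ are disjoint. Treat $x$ in the same way, obtaining $\lambda_x$ and $p'$.

**Encoding:** Pad $p$ with zeros and split it into pieces $p_0,\dots,p_{K-1}$ of length $s_1-1$ and a piece $p_*$ of length $k_1$. Split $p'$ likewise, with lengths $s_2-1$ and $k_2$. Put
$$\beta_i=1+\frac{i}{P^2},\qquad u_i=\sum_{l=0}^{K-1}\beta_i^l\,p_l,\qquad v_i=\sum_{l=0}^{K-1}\beta_i^l\,p'_l .$$
Processor $i$ receives
$$f_i(a)=\lambda_aU_{p_*}(\beta_i)\,z^{s_1-1}U_{u_i}(z),\qquad g_i(x)=\lambda_xV_{p'_*}(\beta_i)\,V_{v_i}(z).$$
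These vectors have lengths $s_1$ and $s_2$. Each encoder is continuous wherever the first input entry is nonzero and strictly largest in modulus, so the strategy is admissible.

**Reconstruction:** For nonzero inputs,
$$z^{-(s_1-1)}y_i=G(\beta_i)\,U_{u_i}V_{v_i},\qquad\text{where } G=\lambda_a\lambda_xU_{p_*}V_{p'_*}. \tag{3}$$
For $0\le l\le P$ we have $1\le\beta_i^l<3$. Hence $\|u_i\|,\|v_i\|\le1/8$, and both $U_{p_*}(\beta_i)$ and $V_{p'_*}(\beta_i)$ lie in $[7/8,9/8]$. In particular, $y_i=0$ exactly when an input is zero, and then the answer is zero. Otherwise, given any $K$ outputs, the fusion node proceeds as follows.

1. Apply Lemma 1 to each output to obtain $u_i$, $v_i$ and $G(\beta_i)$.
2. Interpolate to obtain $p_0,\dots,p_{K-1}$ and $p'_0,\dots,p'_{K-1}$. Also interpolate $z^{k_1}G(z)$, which has degree less than $K$ by (2).
3. Apply Lemma 1 to $G$ to obtain $p_*$, $p'_*$ and $\lambda_a\lambda_x$.
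4. Undo the normalizations and return $\lambda_a\lambda_x\,(a/\lambda_a)*(x/\lambda_x)$.

The converse rests on the next lemma. It allows lengths to differ between processors, and uses only that $y_i$ is a continuous function of $f_i(a)$ and $g_i(x)$.

**Lemma 2.** *Suppose that $S$ decodes in an admissible real strategy. Summed over $i\in S$, the lengths of $f_i(a)$, $g_i(x)$ and $y_i$ are at least $N_1$, $N_2$ and $N$, respectively.*

*Proof.* By invariance of domain, a continuous injection from a nonempty open subset of $\mathbb R^d$ into $\mathbb R^{d'}$ requires $d'\ge d$.

Fix $x\ne0$. Since $a*x$ determines $a$, the map $a\mapsto(f_i(a))_{i\in S}$ is injective. This gives the first bound, and the second is symmetric.

For the third, choose coprime polynomials $a^0,x^0$ of full degrees inside the open sets of continuity. Such pairs are dense. Consider the $N$-dimensional affine space of pairs $(a,x)$ in which $a$ has the same top coefficient as $a^0$. On this space, the derivative of multiplication at $(a^0,x^0)$ is
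$$(\dot a,\dot x)\mapsto \dot a\,x^0+a^0\dot x,\qquad \deg\dot a<\deg a^0 .$$
If it vanishes, then $a^0$ divides $\dot a$, so $\dot a=0$ and $\dot x=0$. By the inverse function theorem, multiplication is injective near $(a^0,x^0)$ in this space. The continuous map $(a,x)\mapsto(y_i)_{i\in S}$ must then be injective there too. ∎

**Theorem 1.** *Over $\mathbb R$, for all positive integers $N_1,N_2,s_1,s_2$ and all $P\ge K_0$, the factorable code has recovery threshold $K_0$. In every admissible strategy, no set of fewer than $K_0$ processors decodes.*

*Proof.* The reconstruction above works for every set of $K_0$ processors. By Lemma 2, a decoding set satisfies $|S|s_1\ge N_1$, $|S|s_2\ge N_2$ and $|S|(s_1+s_2-1)\ge N$. ∎

### B. Factorable Codes over Finite Fields

Over $\mathbb F_q$, two disjoint families of irreducible polynomials replace the inside and outside of the unit circle. The answer changes slightly, because the three inequalities just used must now be strict. In the block setting, define
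$$K_1=1+\max\left\{m,\ \left\lfloor\frac{(m+n)s-1}{2s-1}\right\rfloor\right\}.$$

**Theorem 2.** *Consider the block setting over $\mathbb F_q$ with $m\ge n\ge2$ and $s\ge2$, allowing arbitrary encoders and decoders.*

*(a) If $P\ge K_1$ and $q$ is sufficiently large in terms of $m,n,s,P$, the optimal recovery threshold is $K_1$.*

*(b) For every $q$, if $P\ge m+1$, $q^s\ge(8qs)^{m+1}$ and $q^{s-1}\ge8sP$, the optimal recovery threshold is $m+1$.*

The proof is in Appendix A.

**Comment:** Part (b) applies even to binary vectors once $s$ is large. In the excluded cases $n=1$ or $s=1$, the optimum for large $q$ is $m+n-1$, as Appendix A also shows. The quantity $K^*$ of [3] is thus determined for all $m,n,s$.

### C. Comparison with Linear Strategies

**Corollary 1.** *In the block setting, if $m\ge n\ge3$ and $s\ge2$, then $K_0\le K_1\le m+n-2$. If $m=n\ge2$ and $s>m/2$, then $K_0=K_1=m+1$.*

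*Proof.* The definitions give $K_0\le K_1$. In the first case, $m+1\le m+n-2$ and
$$(m+n-2)(2s-1)-N=(m+n)(s-1)-4s+3\ge2s-3>0 .$$
In the second case, $N/(2s-1)=m+(m-1)/(2s-1)$ lies strictly between $m$ and $m+1$. ∎

For example, take $N_1=N_2=2^{16}$, $s=2^{12}$ and $P=512$.

| Strategy | Recovery threshold |
|---|---|
| Coded convolution [1] | 496 |
| Polynomial code [3], the linear optimum [4] | 31 |
| Factorable code | 17 |

### D. Computational Complexity of Encoding and Reconstruction

Exact root finding is not needed. Lemma 1 can be carried out by an iteration that gains one bit per step and tolerates errors in its input.

**Theorem 3.** *Let $P\ge2$ and $\ell=s_1+s_2$. The real factorable code can be encoded in $O(\ell P\log^2P)$ operations. For each $\eta\in(0,1)$ there is $b=O(P\log P+\log(N/\eta))$ with the following property. From any $K=K_0$ outputs, each known within $2^{-b}\|a\|_\infty\|x\|_\infty$, one can compute $a*x$ within $\eta\|a\|_\infty\|x\|_\infty$ in $O(bK\ell\log(K\ell))$ operations. Errors are measured in $\|\cdot\|$.*

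The proof is in Appendix B. The encoding bound is that of [1]. The reconstruction, unlike that of [1], includes a full-length convolution. The next theorem shows that, below the linear optimum, part of the multiplication must move to the fusion node.

**Theorem 4.** *Consider the block setting over any field, with arbitrary encoders. Suppose that a straight-line program computes $a*x$ exactly, for all inputs, from the outputs of $K\le m+n-2$ processors. Suppose that it uses affine operations with constant coefficients and $R$ other operations, each producing one field element. Then*
$$R\ge(m+n-K)s-1 .$$

*Proof.* Let $S$ be the set of processors. The program's result has the form
$$a*x=c+\sum_{i\in S}\Lambda_iy_i+B\varphi .$$
Here $c$ and the matrices $\Lambda_i,B$ are constant, and $\varphi\in\mathbb F^R$ lists the results of the other operations. Let $\mathcal B$ be the column space of $B$.

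Define linear maps on the standard basis vectors by $f'_i(e_j)=f_i(e_j)-f_i(0)$ and $g'_i(e_k)=g_i(e_k)-g_i(0)$. Add the displayed identity at $(e_j,e_k)$ and $(0,0)$, and subtract it at $(e_j,0)$ and $(0,e_k)$. Extending bilinearly gives, for all $a$ and $x$,
$$a*x\equiv\sum_{i\in S}\Lambda_i\big(f'_i(a)*g'_i(x)\big)\pmod{\mathcal B}.$$

Now apply the kernel argument of [4]. Partition $S$ into $S_1,S_2$ with $|S_1|<m$ and $|S_2|<n$. The common kernel of the $f'_i$, $i\in S_1$, has dimension $d\ge(m-|S_1|)s$. That of the $g'_i$, $i\in S_2$, has dimension $d'\ge(n-|S_2|)s$. All products of vectors from these two kernels lie in $\mathcal B$.

The kernels contain polynomials of $d$ and $d'$ distinct degrees. Their products therefore have at least $d+d'-1$ distinct degrees, and $R\ge\dim\mathcal B\ge d+d'-1$. ∎

**Comment:** For $m=n\ge3$ and $K=m+1$, the bound is $(m-1)s-1$. The whole convolution can be done with $2ms-1$ nonscalar multiplications over a large field. So at the optimal threshold, every such decoder needs a constant fraction of that many nonlinear operations.

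## V. Asymptotic Analysis of Exponents

We return to admissible real strategies and let the designer choose one task for each processor. A task is either a linear convolution with any lengths $s_1,s_2$, or a circular convolution of two vectors of equal length. Tasks may differ between processors.

A task with $L$ output entries is charged the FFT cost
$$w(L)=C(L+1)\log(L+1).$$
For linear convolutions this is Scenario 1 of [1], the cost used in its exponent analysis. We apply it to every task and do not use the overlap-add cost of Scenario 2. Completion times are independent and shifted Weibull, with parameters $\mu,\alpha>0$:
$$\Pr(T_i>t)=\exp\left(-\mu^\alpha\left(\frac{t}{w(L_i)}-1\right)^{\alpha}\right),\qquad t\ge w(L_i).$$

Let $P^f(t)$ be the probability that the processors finished by time $t$ do not form a decoding set. It is a finite sum over non-decoding sets, and the most slowly decaying term dominates. Thus
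$$E:=-\lim_{t\to\infty}\frac{\log P^f(t)}{t^\alpha}=\min_{S\text{ not decoding}}\ \sum_{i\notin S}\left(\frac{\mu}{w(L_i)}\right)^\alpha. \tag{4}$$
Encoding and reconstruction times are not counted. A fixed delay would not change $E$.

**Theorem 5.** *In this model, the largest exponent of an admissible strategy is*
$$E^*=\max_{1\le K\le P}\ (P-K+1)\left(\frac{\mu}{w(\lceil N/K\rceil)}\right)^\alpha .$$
*It is attained by a factorable code, whose tasks are linear convolutions. It is also attained by a linear code with circular tasks, whose encoding and reconstruction costs are negligible relative to one task when $P\log^2P=o(\log N)$.*

*Proof.* For the upper bound, order the output lengths as $L_1\le\dots\le L_P$. We may assume that the full set decodes, since otherwise $E=0$. By Lemma 2 there is a least $K$ with $L_1+\dots+L_K\ge N$, and the set $\{1,\dots,K-1\}$ does not decode. Every processor outside this set has $L_i\ge L_K\ge\lceil N/K\rceil$. Hence (4) gives $E\le E^*$.

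For achievability, take a maximizing $K$ and put $L=\lceil N/K\rceil$. By (4), it suffices to obtain threshold at most $K$ with $L$ outputs per task. We have
$$\left\lceil\frac{N_1}{K}\right\rceil+\left\lceil\frac{N_2}{K}\right\rceil\le\left\lfloor\frac{N_1+N_2-2}{K}\right\rfloor+2=L+1 .$$
So we can choose integers $s_j\ge N_j/K$ with $s_1+s_2-1=L$. Theorem 1 then gives threshold $K_0\le K$.

For circular tasks, put $\theta_i=\beta_i^{1/L}$ and send $a(\theta_iz)$ and $x(\theta_iz)$ modulo $z^L-1$. Write $c=a*x$, padded with zeros to length $KL$. For $0\le j<L$, entry $j$ of output $i$ is
$$\theta_i^j\sum_{l=0}^{K-1}c_{j+lL}\,\beta_i^l .$$
Any $K$ outputs determine $c$ by $L$ interpolations. Evaluation or interpolation at up to $P$ points takes $O(P\log^2P)$ operations [12, Ch. 10]. Encoding and reconstruction therefore cost $O(LP\log^2P)$. As $L\ge N/P$, this is $o(w(L))$ under the stated condition. ∎

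**Comment:** The circular code sends $2L$ numbers to each processor, while the factorable code sends $L+1$.

For comparison, the uncoded exponent computed in [1] is
$$E_{\rm unc}=\left(\frac{\mu}{2C\sigma\log(2\sigma)}\right)^\alpha,\qquad \sigma=\sqrt{N_1N_2/P}.$$
Let $E_{\rm poly}$ be the exponent of the polynomial code with its best piece length $s$.

**Corollary 2.** *Fix $\alpha$, and let $P\to\infty$ with $N_1=\Theta(N_2)$ and $\log P=o(\log N)$. With $c_\alpha=\alpha^\alpha/(1+\alpha)^{1+\alpha}$,*
$$\frac{E^*}{E_{\rm unc}}\sim c_\alpha\left(\frac{2\sqrt{N_1N_2}}{N_1+N_2}\right)^{\alpha}P^{1+\alpha/2},\qquad \frac{E^*}{E_{\rm poly}}\to2^\alpha .$$

*Proof.* Uniformly for $K\le P$, we have $w(\lceil N/K\rceil)\sim C(N/K)\log N$. The maximum of $(1-\kappa)\kappa^\alpha$ on $[0,1]$ is $c_\alpha$, so
$$E^*\sim c_\alpha P^{1+\alpha}\left(\frac{\mu}{CN\log N}\right)^\alpha .$$
Since $\log(2\sigma)\sim\log N$, the first claim follows.

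By (1), a polynomial code of threshold $K$ has $s\ge(N_1+N_2)/(K+1)$. Conversely, $s=\lceil(N_1+N_2)/K\rceil$ gives threshold at most $K$. Each task costs $2Cs\log(2s)$. Substituting either bound into (4) and maximizing over $K$ gives $(1+o(1))2^{-\alpha}E^*$. ∎

**Comment:** This replaces the gain $\Omega(\sqrt P)$ of [1] with its optimal value. The order $P^{1+\alpha/2}$ is already reached by the codes of [3]. What Corollary 2 adds is the factor $2^\alpha$ and the fact that no admissible strategy in this model does better.

## VI. Discussion

The threshold $m+n-1$ is a limit of linear coding, and the true optimum can be almost half of it. The three dimension bounds of Lemma 2 give the exact answer over the reals. Their strict versions give it over large finite fields when $m,n,s\ge2$.

These threshold results are information-theoretic. The factorable code does not reduce the fusion node's work below that of computing $a*x$ directly. Theorem 4 shows that some of this cost cannot be avoided. The exact trade-off between threshold and reconstruction cost remains open.

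## Appendix A: Optimal Threshold over Finite Fields

We prove Theorem 2. Asymptotic notation refers to $q\to\infty$ with $m,n,s,P$ fixed. The number $I_d$ of monic irreducible polynomials of degree $d\ge1$ over $\mathbb F_q$ satisfies [13, Ch. 19]
$$I_d\ge\frac{q^d}{2d}\ \text{ for every } q,\qquad I_d\sim\frac{q^d}{d}.$$

**Common construction.** In both parts we may assume $q^{s-1}\ge8sP$. Choose a power of two $Q$ with
$$\frac{q^{s-1}}{8s}<Q\le\frac{q^{s-1}}{4s}.$$
Then $Q>P$ and $2Q\le I_{s-1}$. Fix distinct points $\xi_1,\dots,\xi_P\in\mathbb F_Q$. Also fix injections $\phi,\psi$, with disjoint images, from $\mathbb F_Q$ into the monic irreducibles of degree $s-1$ over $\mathbb F_q$. By unique factorization, a product $\lambda\phi(u)\psi(v)$ with $\lambda\in\mathbb F_q^*$ determines $\lambda,u,v$.

**Achievability in (b).** Put $K=m+1$. Then
$$Q^K\ge q^{ms}\,\frac{q^s}{(8qs)^{m+1}}\ge q^{ms}\ge q^{ns}.$$
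So $a$ and $x$ can be mapped injectively to polynomials $A$ and $X$ over $\mathbb F_Q$ of degree less than $K$. Send $\phi(A(\xi_i))$ and $\psi(X(\xi_i))$ to processor $i$. Any $K$ outputs determine $A$ and $X$, and hence $a*x$.

**Achievability in (a).** Put $K=K_1$ and define $k_1,k_2$ as in Section IV-A. Now $N_j<Ks$ and $N<K(2s-1)$, so the argument for (2) gives $k_1+k_2\le K-2$.

Encode a zero input by zeros. For nonzero inputs, fix a generator $\gamma$ of $\mathbb F_q^*$ and write $a=\gamma^e\bar a$ and $x=\gamma^{e'}\bar x$, with $\bar a,\bar x$ monic and $0\le e,e'\le q-2$. Fewer than $2q^{N_j-1}$ monic polynomials have degree less than $N_j$. Put
$$M_j=\lceil2q^{N_j-1}/Q^K\rceil=O(q^{k_j}).$$
There are then injections $\bar a\mapsto(A,J_1)$ and $\bar x\mapsto(X,J_2)$, where $A,X$ are polynomials over $\mathbb F_Q$ of degree less than $K$ and $J_j\in\{0,\dots,M_j-1\}$.

Define the integers $Z_a=e+2qJ_1$ and $Z_x=e'+2qM_1J_2$. Their sum $Z$ determines $e+e'$, $J_1$ and $J_2$ by division with remainder. For large $q$,
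$$0\le Z<2qM_1M_2<(q/4)^K,$$
because $2qM_1M_2=O(q^{K-1})$.

For large $q$, the prime number theorem gives distinct primes $\rho_1,\dots,\rho_P$ in $(q/4,q/2]$. Send
$$f_i(a)=\gamma^{Z_a\bmod\rho_i}\,\phi(A(\xi_i)),\qquad g_i(x)=\gamma^{Z_x\bmod\rho_i}\,\psi(X(\xi_i)).$$
The two exponents sum to at most $q-2$, so the leading coefficient of $y_i$ determines their sum as an integer. Thus $y_i$ reveals $Z\bmod\rho_i$, $A(\xi_i)$ and $X(\xi_i)$.

Any $K$ outputs give $Z$ by the Chinese remainder theorem and $A,X$ by interpolation. They therefore determine $a*x=\gamma^{e+e'}\bar a*\bar x$. An output is zero exactly when an input is zero, so that case is recognized too.

**Converse: $m$ processors never suffice.** This argument holds for every $q$. Suppose that a set $S$ of $m$ processors decodes. Fixing $x\ne0$ shows that $a\mapsto(f_i(a))_{i\in S}$ is injective. By cardinality, it is a bijection onto $(\mathbb F_q^s)^m$.

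Hence $q^s\ge2$ inputs have zero encodings at $m-1$ chosen processors of $S$. Fix a nonzero one, $a$. Since $a*x$ determines $x$, the encoder $g_i$ of the remaining processor must be injective. This requires $q^{ns}\le q^s$, contradicting $n\ge2$. Smaller sets cannot decode either, and (b) follows.

**Converse: $K(2s-1)\le N$ does not suffice for large $q$.** We first count the distinct products $a*x$. Let $k=N_2-1$. A monic irreducible of degree $k$ has $q^{N_1}$ multiples of degree less than $N$, and each is such a product. Two distinct irreducibles share $q^{N_1-k}$ of these multiples. By inclusion-exclusion, the number of products is at least
$$I_kq^{N_1}-\tfrac12I_k^2q^{N_1-k}=\left(\frac1k-\frac1{2k^2}+o(1)\right)q^N\ge\left(\frac1{N_2}-o(1)\right)q^N. \tag{5}$$

If $K(2s-1)<N$, then $K$ processors have at most $q^{N-1}$ output tuples, which is too few.

Now suppose that $K(2s-1)=N$, where we may assume $K\ge m+1$. Reducing modulo $s$ gives $K\equiv1\pmod s$, so $K\ge s+1$. Consequently,
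$$N_2=ns\le(K-1)^2<2^K .$$
Let $H=(q^s-1)/(q-1)$ be the number of monic polynomials of degree less than $s$. A nonzero output is a nonzero scalar times the product of an *unordered* pair of these. Since $s\ge2$, one processor has at most
$$1+(q-1)\frac{H(H+1)}2=\left(\tfrac12+o(1)\right)q^{2s-1}$$
possible outputs. So $K$ processors have at most $(2^{-K}+o(1))q^N$ output tuples, which is less than (5) for large $q$.

Every decoding set therefore has size greater than both $m$ and $N/(2s-1)$. This completes (a). ∎

**The excluded cases.** If $n=1$, injectivity of $a\mapsto(f_i(a))_{i\in S}$ gives $|S|\ge m=m+n-1$. If $s=1$ and $n\ge2$, the count (5) still holds and gives $|S|\ge N=m+n-1$ for large $q$. The polynomial code attains both bounds.

## Appendix B: Encoding and Reconstruction Complexity

For a Laurent polynomial $h$, let $h_-$ and $h_+$ be its parts with negative and positive exponents. Let $[h]_0$ be its constant term, and put $\Pi h=h-[h]_0$.

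**Lemma 3.** *In the setting of Lemma 1, let $\hat W$ have the same exponent range as $W$, with $\|\hat W-W\|\le\delta|\lambda|$ and $\delta\le1/8$. Put $\omega=\Pi\hat W/[\hat W]_0$ and iterate*
$$T(h)=(1+[h_-h_+]_0)\,\omega-\Pi(h_-h_+)$$
*from $h=0$. After $k$ steps, $h$ is within $2^{-k-2}+2\delta$ of $h^*=(U_u-1)+(V_v-1)$. Moreover, $[\hat W]_0/(1+[h_-h_+]_0)$ estimates $\lambda$ with relative error at most $2^{-k-2}+4\delta$.*

*Proof.* By scaling, take $\lambda=1$, so that $W=1+h^*+h^*_-h^*_+$. Then $[W]_0\ge63/64$ and $\|\Pi W\|\le17/64$. It follows that $\|\omega\|\le25/55<1$. Direct substitution gives
$$T(h^*)-h^*=[W-\hat W]_0\,\omega+\Pi(\hat W-W),$$
which has norm at most $\delta$.

Suppose that $\varepsilon=\|h-h^*\|\le1/4$, as holds at the start. Then $\|h_+\|\le3/8$, so
$$D=h_-h_+-h_-^*h_+^*=(h_--h^*_-)h_++h^*_-(h_+-h^*_+)$$
has norm at most $\varepsilon/2$. Since $T(h)-T(h^*)=[D]_0\,\omega-\Pi D$, we obtain
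$$\|T(h)-h^*\|\le\varepsilon/2+\delta\le1/4 .$$
Induction gives the first bound.

In the estimate of $\lambda$, the denominator is $[W]_0+[D]_0\ge1/2$. It differs from the numerator by at most $\delta+\varepsilon/2$. The error is therefore at most $2\delta+\varepsilon$. ∎

*Proof of Theorem 3.* Normalization costs $O(N)=O(K\ell)$. The remaining encoding consists of $O(\ell)$ polynomial evaluations at $P$ points and $O(P\ell)$ scalings. The total is $O(\ell P\log^2P)$.

For reconstruction, put $\lambda=\lambda_a\lambda_x$, so that $|\lambda|=\|a\|_\infty\|x\|_\infty$. If an input is zero, the outputs are exactly zero by hypothesis. Otherwise the gains in (3) have modulus between $|\lambda|/2$ and $2|\lambda|$. Run the four reconstruction steps, replacing each use of Lemma 1 by $b$ iterations of Lemma 3.

Step 1 gives $u_i,v_i$ within $O(2^{-b})$ and $G(\beta_i)$ within $O(2^{-b})|\lambda|$. The points $\beta_i$ lie in $[1,2]$ and are at least $P^{-2}$ apart. Each Lagrange basis polynomial thus has norm at most $(3P^2)^K$, and Step 2 enlarges errors by at most $P^{O(P)}$.

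Choose $b$ to be a sufficiently large constant multiple of $P\log P+\log(N/\eta)$. Lemma 3 then applies in Step 3. Undoing the scalings multiplies errors by at most $96N$ and leaves them below $1/2$. Rounding to the nearest multiple of $3$ therefore identifies the deleted positions correctly.

The normalized inputs have norm at most $N$, so the final product enlarges errors by $O(N^2)$. The resulting error is at most
$$P^{O(P)}N^{O(1)}2^{-b}|\lambda|\le\eta|\lambda| .$$

Each iteration uses one FFT convolution. The four steps cost $O(bK\ell\log\ell)$, $O(\ell K\log^2(2K))$, $O(bK\log(2K))$ and $O(N\log(2N))$, respectively. Since $N\le K\ell$ and $\log(2K)=O(b)$, their sum is $O(bK\ell\log(K\ell))$. ∎
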